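# ON THE COST OF DECOUPLING IN AN INVESTMENT-CONSUMPTION MODEL WITH SMALL TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with utility $c^\gamma/\gamma$, $0<\gamma<1$, consumes from a bank account and trades $n\ge2$ independent log-normal stocks with positive excess returns, at proportional costs of order $\varepsilon$. We suppose that the frictionless problem has a finite value, that its optimal portfolio has a nonzero bank position, and that the investor starts from this portfolio. As $\varepsilon\to0$, the best policy which keeps each stock in its own fixed band falls short of the optimum by a positive multiple of $\varepsilon^{4/3}$. So does the best policy with a convex no-transaction region. Both constants are identified. We deduce that the optimal no-transaction region is not convex when $\varepsilon$ is small.

**Key words.** portfolio selection, transaction costs, no-transaction region, asymptotic expansion, occupation measures.

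**AMS subject classifications.** 91G10, 93E20, 49L25, 35R35

## 1. Introduction.

The subject of this paper is the loss incurred by trading independent stocks independently of one another. An investor holds a bank account and $n\ge2$ log-normal stocks driven by independent Wiener processes. Each purchase or sale has a proportional cost of order $\varepsilon$, and the criterion is the expected discounted power utility of consumption. A policy is called decoupled if it keeps the fraction of wealth in each stock within a fixed interval and trades that stock only at the ends of the interval.

For one stock such a policy is optimal, as shown by Davis and Norman [8] and Shreve and Soner [21]. The model with several independent stocks is due to Akian, Menaldi and Sulem [1]. The boundaries which they computed for two stocks look straight, and they raise the question of decoupling in [1, §6.2]. They observe that the parameters of one stock affect the boundaries of the other, and they find a curved boundary when one stock is free of costs (see also Hobson, Tse and Zhu [13]). When both stocks are costly, their formal analysis locates the corners of the no-transaction region but leaves its sides undetermined.

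Later work gives support to decoupling. Liu [18] showed that it is exact for exponential utility, with bands on the amounts invested. Formal small-cost expansions were obtained by Atkinson and Mokkhavesa [2] and Law, Lee, Howison and Dewynne [17]. For independent stocks, the leading-order region is a box of width of order $\varepsilon^{1/3}$. The term of order $\varepsilon^{2/3}$ in the value was established by Bichuch and Shreve [3] for two futures and by Possamaï, Soner and Touzi [19] for any number of stocks. The computations in [19] give a rectangle for uncorrelated stocks, and suggest a loss of convexity when direct transfers between stocks are allowed. Finer expansions are available for one stock: see Janeček and Shreve [14], Gerhold, Muhle-Karbe and Schachermayer [11], and Choi [7]. For fixed costs, the structure of the trading regions and regularity are studied by Chen and Dai [5], Chen and Qian [6] and, for two stocks, Jeon, Kim and Oh [15].

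Our purpose is to measure exactly what decoupling costs for small $\varepsilon$. We assume positive excess returns, a finite frictionless value, and a Merton portfolio with a nonzero bank position. Starting from that portfolio, we expand the value through the order $\varepsilon^{4/3}$. To attain this order, each face of the box must be displaced by $\varepsilon^{2/3}\psi$, where the profile $\psi$ is neither convex nor concave in any of the other holdings. Decoupled policies therefore lose a positive multiple of $\varepsilon^{4/3}$, and no convex region improves this exponent. The optimal region itself is not convex.

The use of correctors follows [19]. Lower bounds by occupation measures were developed for tracking problems by Cai, Rosenbaum and Tankov [4], and the duality in §7 is of the type introduced by Fleming and Vermes [10]. The new ingredients are the analysis of the second corrector, which reduces to one planar Dirichlet problem for each pair of stocks, and a lower bound which charges every trade for its distance to the curved face.

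The problem is formulated in §2. In §3 we state the main theorem and study the limit problem. A change of variables and a test function are introduced in §4. The asymptotic loss of a policy is computed in §5, and §6 treats decoupled and convex policies. In §7 we prove that the optimal region is not convex and solve a special case explicitly.

## 2. Formulation of the problem.

Let $W_1,\dots,W_n$ be independent Wiener processes. The amounts $s_0$ in the bank and $s_i$ in stock $i$ satisfy

$$
\begin{aligned}
ds_0&=(rs_0-c)\,dt+\sum_{i=1}^n\big((1-\varepsilon\kappa_i)\,d\mathcal M_i-(1+\varepsilon\kappa_i)\,d\mathcal L_i\big),\\
ds_i&=\alpha_is_i\,dt+\sigma_is_i\,dW_i+d\mathcal L_i-d\mathcal M_i,\qquad s(0^-)=x .
\end{aligned}\tag{1}
$$

A policy consists of an adapted, locally integrable consumption rate $c\ge0$ and of adapted, right-continuous, nondecreasing purchases $\mathcal L_i$ and sales $\mathcal M_i$. Let $\rho(x)=x_0+\dots+x_n$. The policy is admissible if $s(t)$ stays in the solvency region

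$$\mathcal S=\Big\{x:\ \rho(x)\ge\varepsilon\sum_{i=1}^n\kappa_i|x_i|\Big\}.$$

Its payoff is $J=E\int_0^\infty e^{-\delta t}u(c(t))\,dt$, where $\delta>0$, $u(c)=c^\gamma/\gamma$ and $0<\gamma<1$. The supremum of $J$ over admissible policies is $V(x)$. The Merton proportions and consumption rate are

$$\pi_i=\frac{\alpha_i-r}{(1-\gamma)\sigma_i^2},\qquad C^*=\frac1{1-\gamma}\Big(\delta-\gamma r-\frac{\gamma}{2(1-\gamma)}\sum_i\frac{(\alpha_i-r)^2}{\sigma_i^2}\Big).$$

All parameters other than $\varepsilon$ are fixed, and satisfy

$$C^*>0,\tag{A.1}$$

$$n\ge2,\qquad \sigma_i>0,\quad\alpha_i>r,\quad\kappa_i>0\quad(1\le i\le n),\tag{A.2}$$

$$\pi_1+\dots+\pi_n\ne1.\tag{A.3}$$

We recall from [1, Theorem 3.1 and (54)] that $V$ is continuous, concave, nondecreasing in each variable, homogeneous of degree $\gamma$, and zero on $\partial\mathcal S$. In the interior of $\mathcal S$ it is a viscosity solution of

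$$\max\Big\{AV+u^*(V_{x_0}),\ \max_i\big(|V_{x_i}-V_{x_0}|-\varepsilon\kappa_iV_{x_0}\big)\Big\}=0.\tag{2}$$

Here $u^*(p)=\sup_{c\ge0}(u(c)-cp)$ and

$$AV=\sum_{i=1}^n\big(\tfrac12\sigma_i^2x_i^2V_{x_ix_i}+\alpha_ix_iV_{x_i}\big)+rx_0V_{x_0}-\delta V.$$

Call a supergradient $p$ of $V$ *strict* if $|p_i-p_0|<\varepsilon\kappa_ip_0$ for all $i\geq1$. The no-transaction region $NT$ is the cone of interior points of $\mathcal S$ at which $V$ has a strict supergradient. Where $V$ is differentiable, this is the definition of [1].

From now on the endowment is $x^*=(1-\sum\pi_i,\pi_1,\dots,\pi_n)$. As long as $\rho>0$, we write $y_i=s_i/\rho$ for the fraction of wealth in stock $i$. A block trade is regarded as executed at constant speed along the segment from $s(t^-)$ to $s(t)$.

DEFINITION 2.1. *An admissible policy is* decoupled *if there are constants $\pi_i^-<\pi_i^+$ such that $\pi_i^-\le y_i(t)\le\pi_i^+$ for almost all $t$, and stock $i$ is sold only when $y_i\ge\pi_i^+$ and bought only when $y_i\le\pi_i^-$.*

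*It is* convex *if there is a convex set $D\subset\mathbb R^n$ such that $y(t)\in\overline D$ for almost all $t$, and no trade takes place in the interior of $D$.*

Consumption is unrestricted in both classes. We denote the corresponding suprema of $J$ by $V_{\rm dec}\le V_{\rm conv}$.

*Remark 2.2.* Unequal costs on purchases and sales reduce to (1) by a change of reference prices [1, Remark 4.1]. Convexity of $D$ means convexity of a cone in $\mathcal S$, so it does not depend on the prices at which wealth is measured. In particular, rectangles in the variables of [1] give convex policies.

## 3. The main theorem and the limit problem.

Set $\eta=\varepsilon^{1/3}$ and $\xi=(y-\pi)/\eta$. The diffusion matrix of $y$ is

$$a(y)=\frac12\sum_{i=1}^n\sigma_i^2y_i^2\,(e_i-y)(e_i-y)^T.$$

It is positive definite on the open set $\mathcal O=\{y:\prod y_i\ne0,\ \sum y_i\ne1\}$, which contains $\pi$. We write $\partial_i=\partial/\partial\xi_i$, $\mathcal A=\sum a_{jk}(\pi)\partial_j\partial_k$, and

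$$a_i=a_{ii}(\pi),\qquad q_i=\frac{(1-\gamma)\sigma_i^2}2,\qquad\Delta_i=\Big(\frac{3a_i\kappa_i}{2q_i}\Big)^{1/3},\qquad k_i=\frac{q_i\Delta_i}{a_i},$$

$$\ell=\sum_iq_i\Delta_i^2,\qquad C_\varepsilon=C^*+\frac{\gamma\ell\eta^2}{1-\gamma}.$$

The leading-order region is the box $R=\prod[-\Delta_i,\Delta_i]$. Its faces are $F_i^\pm=R\cap\{\xi_i=\pm\Delta_i\}$, with $+$ for sales and $-$ for purchases. They are parametrized by $\hat\xi=(\xi_j)_{j\ne i}$.

The polynomials $v_i(z)=\frac{q_i}{a_i}\big(\frac12\Delta_i^2z^2-\frac1{12}z^4\big)$ satisfy

$$a_iv_i''=q_i(\Delta_i^2-z^2),\qquad\kappa_i-v_i'=\frac{q_i}{3a_i}(z-\Delta_i)^2(z+2\Delta_i).\tag{3}$$

Let $w$ solve

$$\mathcal Aw+f=0\ \text{ in }R,\qquad\partial_iw=0\ \text{ on }F_i^\pm,\qquad w(0)=0,\tag{4}$$

where

$$f(\xi)=\sum_i\Big[\big(\xi\cdot\nabla a_{ii}(\pi)\big)v_i''(\xi_i)+C^*\pi_iv_i'(\xi_i)\Big].$$

The *optimal profile* is defined by

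$$\psi_i^\pm=\frac{\partial_i^2w}{2k_i}\quad\text{on }F_i^\pm.\tag{5}$$

We also need a probability $\vartheta$ on $R$ and finite measures $\vartheta_i^\pm$ on $F_i^\pm$ such that

$$\vartheta(\mathcal A\varphi)=\sum_i\frac{a_i}{2\Delta_i}\big(\vartheta_i^+(\partial_i\varphi)-\vartheta_i^-(\partial_i\varphi)\big)\qquad\forall\varphi\in\mathcal C^2(R).\tag{6}$$

These objects exist and are unique by Lemma 3.3 and Proposition 3.4 below.

A *profile* is a family $g=(g_i^\pm)$ of functions of $\hat\xi$. We set

$$\mathcal E(g)=\frac{(C^*)^{\gamma-2}}2\sum_{i,\pm}q_i\int(g_i^\pm-\psi_i^\pm)^2\,d\vartheta_i^\pm.\tag{7}$$

A profile is *regular* if its components are smooth and Lipschitz on $\mathbb R^{n-1}$. In that case, $\mathcal P^g$ denotes the policy which consumes at rate $C_\varepsilon\rho$ and reflects $\xi$ in the region

$$D^g=\{\xi:\ \pm\xi_i\le\Delta_i+\eta g_i^\pm(\hat\xi)\ \text{ for all }i,\pm\},$$

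by trading stock $i$ on the two faces of index $i$.

THEOREM 3.1. *Under* (A.1)–(A.3), *the following hold as $\varepsilon\to0$.*

(i) *With the constant $Z^*$ defined in* (18),

$$V(x^*)=C_\varepsilon^{\gamma-1}\Big(\frac1\gamma-Z^*\varepsilon^{4/3}\Big)+o(\varepsilon^{4/3}).$$

*For every regular profile $g$, we have $V(x^*)-J(\mathcal P^g)=\mathcal E(g)\,\varepsilon^{4/3}+o(\varepsilon^{4/3})$.*

(ii) *Let $E_{\rm dec}$ be the infimum of $\mathcal E$ over constant profiles, and $E_{\rm conv}$ its infimum over profiles which are concave on the open faces. Then $0<E_{\rm conv}\le E_{\rm dec}$, and*

$$V(x^*)-V_{\rm dec}\sim E_{\rm dec}\,\varepsilon^{4/3},\qquad V(x^*)-V_{\rm conv}\sim E_{\rm conv}\,\varepsilon^{4/3}.$$

(iii) *The region $NT$ is not convex for all sufficiently small $\varepsilon>0$.*

Points (i), (ii) and (iii) are proved in §5, §6 and §7. Below, $K$ denotes positive constants which do not depend on $\varepsilon$ or on the policy.

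### 3.1. The stationary measures.

LEMMA 3.2. *Let $h$ be continuous on a closed planar rectangle and $\mathcal C^2$ inside. Suppose that $\sum b_{jk}\partial_j\partial_kh$ is bounded, for a constant positive definite matrix $b$. If $h$ vanishes on the two sides through a vertex $z_0$, then $|h(z)|\le K|z-z_0|^p$ for some $p\in(1,2)$.*

*Proof.* A linear change of variables gives the Laplacian in a sector whose opening $2\omega_0$ is less than a flat angle. Use polar coordinates $(\varrho,\omega)$ with $|\omega|\le\omega_0$. Choose $1<p<p'<2$ such that $\cos p'\omega>0$ on this range. The Laplacian of $\varrho^p\cos p'\omega$ is $(p^2-p'^2)\varrho^{p-2}\cos p'\omega$, which is bounded above by a negative constant near the vertex. By the maximum principle, a multiple of this function dominates $\pm h$ there. □

Equation (6) is the basic adjoint relation of a reflected Brownian motion, whose general theory is found in [12, 16]. For a box, the facts we need have a short proof.

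LEMMA 3.3. *Equation* (6) *has exactly one solution. The support of $\vartheta$ is $R$, and $\vartheta(\partial R)=0$. Each $\vartheta_i^\pm$ is a probability with support $F_i^\pm$, and gives no mass to the relative boundary of that face.*

*Proof.* Take a Brownian motion with generator $\mathcal A$ and reflect each coordinate in its interval. Ito's formula for $|\xi|^2$ bounds the expected time averages of the boundary measures. Any limit of the averaged occupation and boundary measures solves (6).

Consider any solution. Test functions of $\xi_i$ alone show that the $i$-th marginal of $\vartheta$ is uniform and that $\vartheta_i^\pm$ has mass one. Hence $\vartheta(\partial R)=0$, and the distribution function $U(\zeta)=\vartheta\{\xi\le\zeta\}$ is continuous.

For $h$ smooth with compact support inside $R$, put $\varphi(\xi)=\int_{\zeta\ge\xi}h(\zeta)\,d\zeta$. Then $\partial_i\varphi=0$ on $F_i^\pm$, and (6) gives $\int U\mathcal Ah=0$. Thus $\mathcal AU=0$ inside $R$. On $F_i^-$ we have $U=0$. On $F_i^+$, $U$ is the distribution function of a marginal of $\vartheta$, which solves a relation of the form (6) in dimension $n-1$. Induction and the maximum principle give the uniqueness of $\vartheta$. The test functions $(\xi_i\pm\Delta_i)^2\prod_{j\ne i}\varphi_j(\xi_j)$, where $\varphi_j'$ vanishes at both endpoints, then determine $\vartheta_i^\pm$.

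As a distribution on $\mathbb R^n$, $\vartheta$ satisfies $\mathcal A\vartheta=0$ off the supports of the $\vartheta_i^\pm$, so it is analytic there. It is not identically zero inside $R$, hence its support is $R$. If a ball centered on an open face missed all those supports, then $\vartheta$ would vanish inside $R$ by analytic continuation from the outer half of the ball. So $\vartheta_i^\pm$ has full support.

Finally, fix $i\ne j$ and put $z=\xi_i+\Delta_i+\xi_j+\Delta_j$. Lemma 3.2, applied to the distribution function of $(\xi_i,\xi_j)$, gives $\vartheta\{z<\tau\}=o(\tau)$ as $\tau\downarrow0$. Taking $\varphi=(\tau-z)_+^3/\tau^2$ in (6), we obtain

$$\vartheta_i^-\{\xi_j=-\Delta_j\}\le K\tau^{-1}\vartheta\{z<\tau\}\longrightarrow0.$$

The other edges are treated by changing the signs of the coordinates. □

### 3.2. The optimal profile.

PROPOSITION 3.4. *Problem* (4) *has a unique solution $w\in\mathcal C^3(R)$. Each $\psi_i^\pm$ is a sum $\sum_{j\ne i}\psi_{ij}^\pm(\xi_j)$ of $\mathcal C^1$ functions, none of which is convex or concave.*

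*Proof.* For $i\ne j$ we have $\partial a_{ii}/\partial y_j=\sigma_j^2y_i^2y_j$. Hence, by (3),

$$-\partial_i\partial_jf=(1-\gamma)\sigma_i^2\sigma_j^2\pi_i\pi_j\Big(\frac{\pi_i\xi_i}{a_i}+\frac{\pi_j\xi_j}{a_j}\Big).\tag{8}$$

Let $h_{ij}(\xi_i,\xi_j)$ solve the Dirichlet problem

$$\mathcal Ah_{ij}=-\partial_i\partial_jf\ \text{ in }(-\Delta_i,\Delta_i)\times(-\Delta_j,\Delta_j),\qquad h_{ij}=0\ \text{ on the boundary}.\tag{9}$$

This function is odd under $\xi\mapsto-\xi$ and smooth up to the open sides. By Lemma 3.2 and the rescaled Schauder estimates, its gradient is $O(\varrho^{p-1})$ at distance $\varrho$ from a vertex. So $h_{ij}$ is $\mathcal C^1$ on the closed rectangle, and its gradient vanishes at the vertices.

Put $H=\sum_{i<j}\int_0^{\xi_i}\!\int_0^{\xi_j}h_{ij}$. By (9), all the mixed second derivatives of the odd function $\mathcal AH+f$ vanish. Therefore $\mathcal AH+f=\sum f_i(\xi_i)$, where $f_i$ is its restriction to the $i$-th axis. Each $f_i$ is odd and smooth on $[-\Delta_i,\Delta_i]$. Define $z_i$ by

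$$a_iz_i''=-f_i,\qquad z_i(0)=z_i'(\Delta_i)=0.$$

Then $z_i'$ is even, and $\partial_iH=0$ on $F_i^\pm$. So $w=H+\sum z_i(\xi_i)$ solves (4).

For $i\ne j$, the derivative $\partial_k\partial_i\partial_jw=\partial_kh_{ij}$ is continuous on $R$. Differentiating (4) in $\xi_i$ expresses $\partial_i^3w$ through these derivatives and $\partial_if$. Thus $w\in\mathcal C^3(R)$. If $z$ is the difference of two solutions, (6) with $\varphi=z^2$ gives $\vartheta(\nabla z\cdot a(\pi)\nabla z)=0$, and so $z=0$.

By (5),

$$2k_i\,\partial_j\psi_i^\pm=\partial_ih_{ij}(\pm\Delta_i,\xi_j).$$

The right side depends only on $\xi_j$, which gives the decomposition of $\psi_i^\pm$. It vanishes at both endpoints. If it were monotone, it would therefore be identically zero.

Suppose that this happens, say for the sign $+$. Then $h_{ij}$ has zero Cauchy data on the side $\xi_i=\Delta_i$. With $d=\xi_i-\Delta_i$, we have

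$$\mathcal A\big(d^2(p_0+p_1d+p_2\xi_j)\big)=2a_ip_0+\big(6a_ip_1+4a_{ij}(\pi)p_2\big)d+2a_ip_2\xi_j.$$

So some polynomial $P$ of this form solves the differential equation in (9), with the same Cauchy data. By unique continuation $h_{ij}=P$. The affine factor of $P$ then vanishes on both lines $\xi_j=\pm\Delta_j$, so $P=0$. This contradicts (8). Hence $(\psi_{ij}^\pm)'$ is not monotone. □

*Remark 3.5.* Formula (8) shows where the coupling comes from. A larger holding of stock $j$ makes total wealth more volatile, and with it the fraction $y_i$.

## 4. Change of variables.

### 4.1. Relaxed policies.

The vector $y$ ranges over the compact set $Y=\{\varepsilon\sum\kappa_i|y_i|\le1\}$. For a function $\varphi(y)$, let

$$\tilde A\varphi=a:D_y^2\varphi+b\cdot\nabla_y\varphi-\beta\varphi,\qquad B\varphi=\gamma\varphi-y\cdot\nabla_y\varphi,\qquad T_i^\pm\varphi=\mp\varphi_{y_i}-\varepsilon\kappa_iB\varphi.$$

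Here $a:X=\sum a_{jk}X_{jk}$, and

$$b=-2\sum_iq_iy_i(y_i-\pi_i)(e_i-y),\qquad\beta=(1-\gamma)C^*+\gamma\eta^2Q(\xi),\qquad Q(\xi)=\sum_iq_i\xi_i^2.$$

As in [1, §4.1], the function $F=\rho^\gamma\varphi(y)$ satisfies $AF=\rho^\gamma\tilde A\varphi$ and $F_{x_0}=\rho^{\gamma-1}B\varphi$. Its derivatives along a unit sale and a unit purchase of stock $i$ are $\rho^{\gamma-1}T_i^+\varphi$ and $\rho^{\gamma-1}T_i^-\varphi$.

A *relaxed policy* consists of finite measures $m(dy,dC)$ on $Y\times[0,\infty)$ and $\nu_i^\pm(dy)$ on $Y$ such that $\int C\,dm<\infty$ and

$$\varphi(\pi)+\int(\tilde A\varphi-CB\varphi)\,dm+\frac1\eta\sum_{i,\pm}\int T_i^\pm\varphi\,d\nu_i^\pm=0\qquad\forall\varphi\in\mathcal C^2(Y).\tag{10}$$

Its payoff is $J=\int u(C)\,dm$. The choice $\varphi=1$ gives

$$\int(\beta+\gamma C)\,dm+\gamma\eta^2\sum_{i,\pm}\kappa_i\nu_i^\pm(Y)=1.\tag{11}$$

LEMMA 4.1. *Every admissible policy defines a relaxed policy with the same payoff, by*

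$$m(h)=E\int_0^\infty e^{-\delta t}\rho^\gamma h(y,c/\rho)\,dt,\qquad\nu_i^+(h)=\eta\,E\int_{[0,\infty)}e^{-\delta t}\rho^{\gamma-1}h(y)\,d\mathcal M_i,$$

*and by the same formula with $\mathcal L_i$ for $\nu_i^-$. The integrals stop when $\rho$ reaches zero, and block trades are integrated along their segments.*

*Proof.* We have

$$d\rho=\rho\Big[\big(r+\sum(\alpha_i-r)y_i\big)dt+\sum\sigma_iy_i\,dW_i\Big]-c\,dt-\varepsilon\sum\kappa_i\,d(\mathcal L_i+\mathcal M_i).\tag{12}$$

Since $Y$ is bounded, $\rho$ is the product of a stochastic exponential with bounded coefficients and a nonnegative nonincreasing process. So it has all moments on bounded time intervals, and there is no consumption after it reaches zero.

Apply Ito's formula to $e^{-\delta t}\rho^\gamma\varphi(y)$ up to the time $j\wedge\inf\{t:\rho\le1/j\}$. The stochastic integral has mean zero. The case $\varphi=1$ shows that the measures are finite, that $\int C\,dm<\infty$, and that $Ee^{-\delta t}\rho(t)^\gamma\le e^{-(1-\gamma)C^*t}$. For general $\varphi$, the terminal term therefore tends to zero as $j\to\infty$. Dominated convergence gives (10). □

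We shall also regard $m$ and $\nu_i^\pm$ as measures in the variable $\xi$, and we write $|\nu|$ for the total mass of all the $\nu_i^\pm$. By (11), $\int(1+C)\,dm\le K$. Take a fixed $\mathcal C^2$ function $\varphi(\xi)$ with compact support, and multiply (10) by $\eta^2$. This gives

$$m(\mathcal A\varphi)-\sum_i\big(\nu_i^+(\partial_i\varphi)-\nu_i^-(\partial_i\varphi)\big)=O(\eta+\eta^3|\nu|).\tag{13}$$

### 4.2. A test function.

We measure the loss of a relaxed policy by

$$Z=\eta^{-4}\big(1/\gamma-C_\varepsilon^{1-\gamma}J\big).$$

Let $w_0(\xi)$ and $w_1(\xi)$ have compact support and Lipschitz second derivatives, and vanish at $0$. Put

$$\bar w=w_0+\eta w_1,\qquad\Phi(y)=C_\varepsilon^{\gamma-1}\big(1/\gamma-\eta^4\bar w(\xi)\big).$$

Then $B\Phi=C_\varepsilon^{\gamma-1}(1+\eta^3p)$ with $p=y\cdot\nabla\bar w-\gamma\eta\bar w$, and

$$u^*(B\Phi)=C_\varepsilon^\gamma\Big(\frac{1-\gamma}\gamma-\eta^3p+O(\eta^6)\Big).$$

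Write $a(y)=a(\pi)+\eta a^{(1)}(\xi)+\eta^2a^{(2)}(\xi)+\cdots$ and $b(y)=\eta b^{(1)}(\xi)+\cdots$. Using the definition of $C_\varepsilon$, we find

$$-C_\varepsilon^{1-\gamma}\big(\tilde A\Phi+u^*(B\Phi)\big)=\eta^2\Lambda_0+\eta^3\Lambda_1+\eta^4\Lambda_2+O(\eta^5),$$

where

$$
\begin{aligned}
\Lambda_0&=\mathcal Aw_0+Q-\ell,\\
\Lambda_1&=\mathcal Aw_1+a^{(1)}:D^2w_0+C^*\pi\cdot\nabla w_0,\\
\Lambda_2&=a^{(1)}:D^2w_1+a^{(2)}:D^2w_0+(b^{(1)}+C^*\xi)\cdot\nabla w_0+C^*\pi\cdot\nabla w_1-C^*w_0.
\end{aligned}
$$

The remainder is uniform on $Y$, because it vanishes outside the supports of $w_0$ and $w_1$.

Set $G_i^\pm=\kappa_i\mp\partial_iw_0$. Then

$$T_i^\pm\Phi=-C_\varepsilon^{\gamma-1}\eta^3\big(G_i^\pm\mp\eta\,\partial_iw_1+O(\eta^3)\big).$$

Inserting $\Phi$ in (10), we obtain

$$
\begin{aligned}
Z={}&m(\eta^{-2}\Lambda_0+\eta^{-1}\Lambda_1+\Lambda_2)+\eta^{-2}\sum_{i,\pm}\nu_i^\pm(G_i^\pm\mp\eta\,\partial_iw_1)\\
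&+\eta^{-4}\mathcal D+O\big(\eta(1+|\nu|)\big),
\end{aligned}\tag{14}
$$

where

$$\mathcal D=C_\varepsilon^{1-\gamma}\int\big(u^*(B\Phi)+CB\Phi-u(C)\big)\,dm\ \ge0.$$

In a term of index $(i,\pm)$ we write

$$d=\pm\xi_i-\Delta_i,\qquad t=d/\eta.$$

Thus $t$ now denotes the outward displacement from the face, in units of $\varepsilon^{2/3}$ in the variable $y$.

LEMMA 4.2. *One can choose $w_0$ and $w_1$ so that $w_0=\sum v_i(\xi_i)$ and $w_1=w$ on $R$, $\partial_iw_1=0$ on the hyperplanes $\xi_i=\pm\Delta_i$, and*

$$\Lambda_0\ge K^{-1}\operatorname{dist}(\xi,R)^{3/2},\qquad G_i^\pm\ge K^{-1}\min(d^2,1)\qquad\text{on }\mathbb R^n,\tag{15}$$

$$G_i^\pm\ge k_id^2-K|d|^{5/2}\qquad\text{when }|d|\le K^{-1}.\tag{16}$$

*Proof.* Extend $v_i$ from $[-\Delta_i,\Delta_i]$ to an even function $\bar v_i$ as follows. For $z>\Delta_i$, choose $-\bar v_i''$ Lipschitz, nonnegative, with compact support and with integral $\kappa_i$. Require it to be strictly less than $\frac{q_i}{a_i}(z^2-\Delta_i^2)$, the difference being $(z-\Delta_i)^{3/2}$ near $\Delta_i$. Then $\bar v_i'$ decreases from $\kappa_i$ to $0$ on this half-line, and $\bar v_i$ is constant far from the origin.

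Let $\chi_0$ be a smooth compactly supported function with values in $[0,1]$, equal to $1$ on $[-1,1]$. For large $N$, set

$$\chi(\xi)=\prod_j\chi_0(\xi_j/N),\qquad w_0=\chi\sum_i\bar v_i(\xi_i).$$

On $[-N,N]^n$ we have $\Lambda_0=\sum\big(a_i\bar v_i''+q_i(\xi_i^2-\Delta_i^2)\big)$. Outside this cube $\Lambda_0\ge Q/2$, since $D^2w_0$ is bounded independently of $N$. This proves the first inequality.

If $|\xi_i|\le N$, then $G_i^\pm=\kappa_i\mp\chi\bar v_i'\ge\min(\kappa_i,\kappa_i\mp\bar v_i')$. If $|\xi_i|>N$, then $\partial_iw_0=O(1/N)$. Together with (3), this proves the other two inequalities.

Finally, extend $w$ to $\mathbb R^n$ by successive even reflections in the faces. The extension has Lipschitz second derivatives, since $\partial_iw$ and $\partial_i\partial_jw$ ($j\ne i$) vanish on $F_i^\pm$. Let $w_1$ be its product with $\chi$. □

With this choice, $\Lambda_1$ is Lipschitz and vanishes on $R$ by (4). Also $|\partial_iw_1|\le K\min(|d|,1)$. Hence (15) gives

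$$\tfrac12\eta^{-2}\Lambda_0+\eta^{-1}\Lambda_1\ge-K\eta,\qquad G_i^\pm\mp\eta\,\partial_iw_1\ge\tfrac12G_i^\pm-K\eta^2.\tag{17}$$

We can now define

$$Z^*=\frac1{C^*}\Big(\vartheta(\Lambda_2)-\frac12\sum_{i,\pm}q_i\,\vartheta_i^\pm\big((\psi_i^\pm)^2\big)\Big).\tag{18}$$

This number depends only on the values of $w_0$ and $w_1$ on $R$.

## 5. The asymptotic loss of a policy.

### 5.1. A lower bound for all policies.

PROPOSITION 5.1. *Consider relaxed policies along a sequence $\varepsilon\to0$, with $Z$ bounded above. Along a subsequence, the following hold.*

(a) *The $\xi$-marginal of $m$ converges weakly to $\vartheta/C^*$.*

(b) *The image of $\nu_i^\pm$ under $\xi\mapsto(\xi,t)$ converges weakly to $\frac{a_i}{2\Delta_iC^*}\Pi_i^\pm$, where $\Pi_i^\pm$ is a probability on $F_i^\pm\times\mathbb R$ with first marginal $\vartheta_i^\pm$.*

(c) *We have*

$$\liminf Z\ge Z^*+\frac1{2C^*}\sum_{i,\pm}q_i\int(t-\psi_i^\pm)^2\,d\Pi_i^\pm.\tag{19}$$

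*Proof.* By (14) and (17),

$$\tfrac12\eta^{-2}\Big(m(\Lambda_0)+\sum\nu_i^\pm(G_i^\pm)\Big)+\eta^{-4}\mathcal D\le Z+K(1+|\nu|).$$

Equation (13) with $\varphi=w_0$ gives $|\nu|\le K\big(1+\sum\nu_i^\pm(G_i^\pm)\big)$. For small $\eta$, the two inequalities together yield

$$\eta^{-2}m(\Lambda_0)+\eta^{-2}\sum\nu_i^\pm(G_i^\pm)+\eta^{-4}\mathcal D+|\nu|\le K.\tag{20}$$

Recall (15), and note that $G_i^\pm=\kappa_i$ outside a compact set. It follows that the measures in (a) and (b) are tight. Along a subsequence, $m$ converges to a measure on $R$, and $\nu_i^\pm$ to a measure with compact support in $\{\xi_i=\pm\Delta_i\}$. The limits satisfy (13) with right side zero, for every $\varphi\in\mathcal C^2(\mathbb R^n)$.

Take $\varphi=|\xi|^2(|\xi_j|-\Delta_j)_+^3$. Then $\mathcal A\varphi=0$ on $R$. On $\{\xi_i=\pm\Delta_i\}$, the derivative $\pm\partial_i\varphi$ equals $2\Delta_i(|\xi_j|-\Delta_j)_+^3$. So the limit of $\nu_i^\pm$ is carried by $F_i^\pm$.

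We next compute the mass of $m$. The integrand of $\mathcal D$ is strictly convex in $C$, and $B\Phi\to(C^*)^{\gamma-1}$ uniformly. Hence, for each $\tau>0$ and small $\eta$, it is at least a fixed positive multiple of $|C-C^*|$ when $|C-C^*|\ge\tau$. Since $\mathcal D\to0$, we get $\int|C-C^*|\,dm\to0$. Moreover $m(Q)\le m(\Lambda_0)+K\le K$. So (11) shows that the mass of $m$ tends to $1/C^*$. The uniqueness in Lemma 3.3 now gives (a) and (b).

For (c), extend $\psi_i^\pm$ to all $\hat\xi$ by using $w_1$ in (5). For each fixed $L>0$, we claim that, uniformly on $\mathbb R^n$,

$$\eta^{-2}(G_i^\pm\mp\eta\,\partial_iw_1)\ge k_i\min\big((t-\psi_i^\pm)^2,L\big)-k_i(\psi_i^\pm)^2-o(1).\tag{21}$$

By (15) and (17), the left side exceeds $k_iL$ when $|t|\ge T$, provided that $T$ is large and $\eta$ small. For $|t|\le T$, the claim follows from (16) and

$$\pm\partial_iw_1=2k_i\psi_i^\pm\,d+O(d^2).\tag{22}$$

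Insert (17) and (21) in (14) and pass to the limit, using $k_ia_i/\Delta_i=q_i$. Letting $L\to\infty$ gives (19). □

### 5.2. Reflection policies.

Let $g$ be a regular profile. Under $\mathcal P^g$, the process $y$ must solve a stochastic equation with polynomial coefficients, reflected in $\pi+\eta D^g$ along the directions $\mp e_i+\varepsilon\kappa_iy$.

We use the following result of Dupuis and Ishii [9, Case 2]. In a bounded finite intersection of smooth domains, a reflected equation with Lipschitz coefficients and Lipschitz directions has a unique strong solution, provided that at each boundary point the matrix of scalar products of the active inward normals with the active directions has a positive, strictly dominant diagonal.

Here $D^g$ lies within distance $K\eta$ of $R$, and this matrix is the identity up to $O(\eta)$. So $y$ exists for small $\varepsilon$. The trades are $\rho$ times the increments of the reflection terms, and (12) becomes a linear equation with a positive solution. Thus $\mathcal P^g$ is admissible.

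PROPOSITION 5.2. *Under $\mathcal P^g$, we have $Z\to Z^*+(C^*)^{1-\gamma}\mathcal E(g)$.*

*Proof.* Equation (13), with $\varphi=|\xi|^2$ near $R$, shows that $|\nu|\le K$.

We apply (14) with the same $w_1$ as before, but now with $w_0=\chi\sum v_i(\xi_i)$, where the $v_i$ are the unmodified polynomials. Then $\Lambda_0=0$ on $D^g$. The function $\eta^{-1}\Lambda_1$ is bounded on $D^g$ and zero on $R$. Since $C=C_\varepsilon$ and $B\Phi=C_\varepsilon^{\gamma-1}(1+O(\eta^3))$, we have $\mathcal D=O(\eta^6)$. On the support of $\nu_i^\pm$ we have $t=g_i^\pm$, so (3) and (22) give

$$\eta^{-2}(G_i^\pm\mp\eta\,\partial_iw_1)=k_i\big((g_i^\pm)^2-2g_i^\pm\psi_i^\pm\big)+O(\eta).$$

Hence $Z$ is bounded, and Proposition 5.1 gives the limits of $m$ and $\nu_i^\pm$. As $\vartheta(\partial R)=0$, the mass of $m$ outside $R$ tends to zero. So $m(\eta^{-1}\Lambda_1)\to0$, and passing to the limit in (14) concludes the proof. □

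*Proof of Theorem* 3.1(i). By Lemma 4.1 and Proposition 5.1, the infimum of $Z$ over admissible policies has lower limit at least $Z^*$. The profile $\psi$ is a uniform limit of regular profiles on the faces. By Proposition 5.2, that infimum therefore converges to $Z^*$. Both assertions now follow from the definition of $Z$. □

## 6. Decoupled and convex policies.

We first show that a nearly optimal policy makes almost no sales beyond a half-space in which it stays. The statements for purchases are symmetric throughout this section.

LEMMA 6.1. *In the setting of Proposition* 5.1, *suppose that $m$ is carried by $\{p^\eta\cdot\xi\le b_\eta\}$, where $p^\eta\to e_i$ and $b_\eta\to\Delta_i$. Then, for every $\tau>0$,*

$$\nu_i^+\{p^\eta\cdot\xi>b_\eta+\tau\eta\}\to0.$$

*Proof.* Let $\theta$ be a convex $\mathcal C^2$ function, zero on $(-\infty,0]$, with $0<\theta'\le1$ on $(0,\infty)$. Take

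$$\varphi=\eta\,\theta\big((p^\eta\cdot\xi-b_\eta)/\eta\big)$$

in (10). The initial term and the integral with respect to $m$ vanish. After multiplication by $\eta^2$, what remains is

$$\sum_{j,\pm}\nu_j^\pm\Big(\mp p_j^\eta\theta'+\varepsilon\kappa_j(\theta'\,y\cdot p^\eta-\gamma\eta\varphi)\Big)=0.$$

The terms containing $\varepsilon$ are at most $K\varepsilon(1+|y|)$ in absolute value. They are thus uniformly bounded on $Y$ and tend to zero locally uniformly in $\xi$. By tightness, their integrals tend to zero.

The remaining terms with $j\ne i$ tend to zero because $p_j^\eta\to0$. The term of index $(i,-)$ tends to zero because $\theta'$ vanishes on a fixed neighborhood of $F_i^-$. Therefore $\nu_i^+(\theta')\to0$. □

PROPOSITION 6.2. *Consider relaxed policies along a sequence $\varepsilon\to0$. Suppose that for each of them there is a convex set $D$, in the variable $y$, such that $m$ is carried by $\overline D$ and no $\nu_i^\pm$ charges $\mathcal O\cap\operatorname{int}D$. Then*

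$$\liminf Z\ge Z^*+(C^*)^{1-\gamma}E_{\rm conv}.$$

*Proof.* We may suppose that $Z$ tends to its lower limit and is bounded above, and that Proposition 5.1 holds along the sequence. By (19) and Lemma 3.3, it suffices to show that, above the open face, the support of $\Pi_i^+$ lies in the graph of a concave function.

We view $D$ in the variable $\xi$. Let $(\zeta,\tau)$ be in the support of $\Pi_i^+$, with $\zeta$ in the open face. Bounded sets in $\xi$ correspond to subsets of $\mathcal O$ for small $\eta$. Hence there are points $\xi^\eta\notin\operatorname{int}D$ with $\xi^\eta\to\zeta$ and $t(\xi^\eta)\to\tau$. Choose unit vectors $p^\eta$ such that

$$p^\eta\cdot(\xi-\xi^\eta)\le0\quad\text{on }\overline D.$$

Since $\vartheta$ has support $R$, every limit $p$ of these vectors satisfies $p\cdot(\xi-\zeta)\le0$ on $R$. So $p^\eta\to e_i$, and Lemma 6.1 applies with $b_\eta=p^\eta\cdot\xi^\eta$.

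Let $(\zeta',\tau')$ be any point of the support. By that lemma, there are points $z^\eta\to\zeta'$ with $t(z^\eta)\to\tau'$ and $p^\eta\cdot(z^\eta-\xi^\eta)\le o(\eta)$. With $\lambda^\eta=-\hat p^\eta/\eta$, this reads

$$\tau'-\tau\le\lambda^\eta\cdot(\hat z^\eta-\hat\xi^\eta)+o(1).\tag{23}$$

The vectors $\lambda^\eta$ are bounded. Otherwise, along a subsequence, their norms would tend to infinity and their directions to some $e$. The possible points $\zeta'$ are dense in the face, so we could choose one with $e\cdot(\hat\zeta'-\hat\zeta)<0$, contradicting (23).

A limit $\lambda$ of the $\lambda^\eta$ thus satisfies $\tau'\le\tau+\lambda\cdot(\hat\zeta'-\hat\zeta)$ on the whole support. Let $g_i^+$ be the infimum of all affine functions whose graphs lie above the support. It is concave, and $g_i^+(\hat\zeta)=\tau$ at each point considered above. Being finite on a dense subset of the open face, it is finite on all of it. □

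*Proof of Theorem* 3.1(ii). The lower bound on $V(x^*)-V_{\rm conv}$ follows from Proposition 6.2 and point (i).

For the upper bound, let $g$ be a concave profile with $\mathcal E(g)<\infty$. On its open face, each component is a decreasing limit of minima of finitely many affine functions. The convergence holds in $L^2(\vartheta_i^\pm)$ by domination. Mollifying these minima gives regular concave profiles for which $\mathcal E$ approaches $\mathcal E(g)$. Their reflection policies are convex, and point (i) applies.

Now consider decoupled policies with $Z$ bounded above, and put $b_\eta=(\pi_i^+-\pi_i)/\eta$. The measure $m$ is carried by $\{\xi_i\le b_\eta\}$ and $\nu_i^+$ by $\{\xi_i\ge b_\eta\}$. Proposition 5.1 therefore gives $b_\eta\to\Delta_i$. By Lemma 6.1, $t-(b_\eta-\Delta_i)/\eta$ tends to zero in $\nu_i^+$-measure. So $t$ is constant under $\Pi_i^+$, and likewise under $\Pi_i^-$. Inequality (19) gives the lower bound $E_{\rm dec}$. It is attained by $\mathcal P^g$ with the constant profile $g_i^\pm=\vartheta_i^\pm(\psi_i^\pm)$.

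It remains to prove that $E_{\rm conv}>0$. Otherwise some sequence of concave functions converges to $\psi_1^+$ almost everywhere for $\vartheta_1^+$, hence on a dense subset of the open face. Finite concave functions which converge on a dense subset of an open convex set converge on all of it to a finite concave function [20, Theorem 10.8]. By continuity, $\psi_1^+$ would be concave, contrary to Proposition 3.4. □

## 7. The shape of the no-transaction region.

### 7.1. Failure of convexity.

Let $W(y)=V(1-\sum y_i,y)$, and identify $NT$ with its section $\{\rho=1\}$, a subset of $Y$. Let $\Gamma$ be the union of $\partial Y$ and of the interior points at which $V$ has a supergradient that is not strict. This set is closed, since supergradients are locally bounded and have a closed graph.

The argument of the next lemma is a standard one for concave viscosity solutions; see [5, 6].

LEMMA 7.1. *The set $NT\cap\Gamma\cap\mathcal O$ is empty.*

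*Proof.* At a point $y^0$ of this set, $V$ has two distinct supergradients, one of them strict. Some interior point $p$ of the segment between them is strict too. By Euler's identity, distinct supergradients of $V$ induce distinct supergradients $(p_i-p_0)_i$ of $W$. Hence there is $e\ne0$ such that

$$W(y)\le W(y^0)+\sum_i(p_i-p_0)(y_i-y_i^0)-|e\cdot(y-y^0)|.$$

Near $y^0$, the last term can be replaced by $-N(e\cdot(y-y^0))^2$, for any $N$. Multiplied by $\rho^\gamma$, the resulting polynomial touches $V$ from above with gradient $p$. As $p$ is strict, (2) bounds $N\,e\cdot a(y^0)e$ from above, independently of $N$. This is impossible in $\mathcal O$. □

The following lemma spares us the construction of an optimal reflected process.

LEMMA 7.2. *There is a relaxed policy with $J\ge V(x^*)$ such that $m$ is carried by $\overline{NT}$ and every $\nu_i^\pm$ by $\Gamma$.*

*Proof.* We first bound the consumption rate. For $x,z\in\mathcal S$ we have $V(x+z)\ge V(x)$, because $z$ can be liquidated. If $\rho(x)=1$ and $e_0$ is one unit of cash, then $e_0-x/2\in\mathcal S$. So $V(x+e_0)$ is at least $V(3x/2)$, and it is also at least $V(e_0)$. Every supergradient $p$ at $x$ therefore satisfies

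$$p_0\ge V(x+e_0)-V(x)\ge\big(1-(2/3)^\gamma\big)V(e_0)>0.$$

Thus the maximizer in $u^*(p_0)$ is at most some constant $\bar C$.

Let $\mathcal K$ be the set of families $\mu=(m,\nu_i^\pm)$ of nonnegative measures which satisfy (11), with $m$ on $\overline{NT}\times[0,\bar C]$ and $\nu_i^\pm$ on $\Gamma$. It is convex and weakly compact. Let $I(\mu,\varphi)$ be the sum of $\int u(C)\,dm$ and the left side of (10). We claim that

$$\max_{\mu\in\mathcal K}I(\mu,\varphi)\ge W(\pi)\qquad\forall\varphi\in\mathcal C^2(Y).\tag{24}$$

By (11), adding a constant to $\varphi$ does not change $I$. We may thus suppose that $\varphi\ge W$, with equality at some $y^0$. Since $\varphi(\pi)\ge W(\pi)$, it suffices to find an element of $\mathcal K$, concentrated at $y^0$, whose integrand is nonnegative. There are three cases.

If $y^0\in\partial Y$, then $\sum_i|y_i^0|\,T_i^{\operatorname{sgn}y_i^0}\varphi(y^0)=-\gamma\varphi(y^0)=0$. So some $T_i^\pm\varphi(y^0)$ is nonnegative, and we put all the mass in the corresponding $\nu_i^\pm$.

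If $y^0$ is interior, the gradient of $\rho^\gamma\varphi$ there is a supergradient of $V$. If it is not strict, then $y^0\in\Gamma$ and some $T_i^\pm\varphi(y^0)\ge0$. We conclude in the same way.

If it is strict, then $y^0\in NT$, and (2) gives $\tilde A\varphi-CB\varphi+u(C)\ge0$ at $y^0$ for some $C\le\bar C$. We put all the mass in $m$, at $(y^0,C)$. This proves (24).

The function $I$ is affine and continuous in each argument, and $\mathcal K$ is compact and convex. By the minimax theorem [22], some $\mu\in\mathcal K$ satisfies $I(\mu,\varphi)\ge W(\pi)$ for every $\varphi$. The part of $I$ which is linear in $\varphi$ must then vanish, and this is (10). Taking $\varphi=0$ gives $J\ge W(\pi)=V(x^*)$. □

*Proof of Theorem* 3.1(iii). Suppose that $NT$ is convex along a sequence $\varepsilon\to0$. By Lemma 7.1, the relaxed policies of Lemma 7.2 satisfy the hypotheses of Proposition 6.2 with $D=NT$. Since $E_{\rm conv}>0$, they have $\liminf Z>Z^*$. But $J\ge V(x^*)$ and point (i) give $\limsup Z\le Z^*$, a contradiction. □

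### 7.2. A special case with explicit constants.

Take two identical stocks, with volatility $\sigma$, cost coefficient $\kappa$ and $\pi_1=\pi_2=1$. Then $\mathcal A$ is $\sigma^2/2$ times the Laplacian, $\Delta^3=3\kappa/(2(1-\gamma))$, and all the measures in (6) are uniform.

Let $\omega_j$ be the $j$-th positive root of $\sin2\omega=0$. Expanding (4) in the Neumann eigenfunctions of the variable $\xi_2$ gives

$$\psi_1^+(\xi_2)=\text{constant}+\Delta^2\sum_{j\ge1}c_j\cos\big(\omega_j(\xi_2/\Delta-1)\big),$$

where

$$c_j=\frac{4(\omega_j\coth\omega_j-1)}{\omega_j^4}\quad(j\text{ odd}),\qquad c_j=\frac{4\tanh\omega_j}{\omega_j^3}\quad(j\text{ even}).$$

The four faces contribute equally to (7), so

$$E_{\rm dec}=(C^*)^{\gamma-2}(1-\gamma)\sigma^2\Delta^4\cdot\frac12\sum_jc_j^2,\qquad\frac12\sum_jc_j^2\approx0.119.$$

The total loss due to the transaction costs is asymptotic to $(C^*)^{\gamma-2}(1-\gamma)\sigma^2\Delta^2\varepsilon^{2/3}$. Decoupling increases it by a fraction which is asymptotically about $0.119$ times the squared half-width $(\Delta\varepsilon^{1/3})^2$ of the band.
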